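# A NECESSARY AND SUFFICIENT KANTOROVICH CONDITION IN HILBERT SPACES AND FINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $F(x_0)$, an invertible derivative $F'(x_0)$ and a Lipschitz constant for $F'$ are given. We determine when every equation $F(x)=0$ with these data has a solution. In real finite-dimensional spaces with arbitrary norms, this happens exactly when every scalar combination of the equations passes the Kantorovich test. In real Hilbert spaces exactly one more condition is needed, and it involves the essential norm of $F'(x_0)^{-1}$. If either condition fails, some equation with the given data has no approximate solutions. If both hold, we obtain the best upper and lower bounds for the distance from $x_0$ to the solution set. In a general real Banach space the first condition is necessary, and the two together are sufficient when the second is strict.

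AMS (MOS) Subject Classifications: 65J15, 65H10, 47H08, 47J05

Key Words: Kantorovich's theorem, Newton's method, error estimates, essential norm, Lancaster's ball, Yamamoto's bounds

## SIGNIFICANCE AND EXPLANATION

The Kantorovich theorem is the usual way to certify that a computed point lies near a solution. It reduces the available information to two norms, and something is lost in doing so. For finite systems and for equations in Hilbert space, this paper gives an existence test and error bounds that lose nothing: they can be improved only by learning more about the equation.

## 1. Introduction

The Kantorovich theorem [12] deduces the existence of a zero of $F$, with an error bound, from $F(x_0)$, $F'(x_0)$ and a Lipschitz constant $K$ for $F'$. It was refined by Lancaster [13], Ostrowski [16], Gragg and Tapia [9], Deuflhard and Heindl [5], Moret [14] and Potra [18], among others. Yamamoto [21] weakened the assumptions and derived the known bounds from a common source. Later versions use further information, such as a majorant function [8] or a centre Lipschitz constant [6].

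The classical results are sharp in the sense that a scalar quadratic attains them. This leaves a basic question open. For a *given* vector $F(x_0)$, operator $F'(x_0)$ and constant $K$, must a solution exist, and how far away can it be?

We answer it in real finite-dimensional normed spaces and in real Hilbert spaces. In finite dimensions a solution is guaranteed if and only if
$$2K\,\|\lambda\|\,|\lambda(F(x_0))|\le\|\lambda\circ F'(x_0)\|^2\quad\text{for every linear functional }\lambda .\tag{1.1}$$
This is the Kantorovich condition for each scalar equation $\lambda(F(x))=0$. The best error bound $r_+$ is the supremum of the Kantorovich bounds of those equations. In Hilbert space the criterion is (1.1) together with
$$K\,r_+\,\|F'(x_0)^{-1}\|_e\le1,$$
where $\|\cdot\|_e$ is the distance to the compact operators.

Topological fixed point theorems have long supplied sufficient tests of this kind [1], [2], [15]. Sufficient conditions for underdetermined systems and inequalities are given in [17], [19]. We know of no earlier criterion that is also necessary for all data. Our criterion concerns existence and error bounds. We do not assert that it makes the unmodified Newton iteration converge.

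In §2 we recall the theorems of Kantorovich and Yamamoto and prove four lemmas. In §3 we prove the criteria, apply them to Newton's method, and extend the finite-dimensional one to inequalities and to general moduli of continuity. In §4 we put the test in computable form and work out an example.

## 2. Preliminaries

Let $X$ and $Y$ be real Banach spaces, and let $Z\ne\{0\}$ be a Banach space continuously embedded in $Y$. Closed balls are written $\bar S(x,r)$. The *data* are a point $x_0\in X$, a nonzero vector $b\in Y$, an invertible operator $A\in L(X,Y)$ and a number $K>0$.

For a convex set $D\ni x_0$, let $\mathcal F(D)$ be the class of maps
$$F(x)=b+A(x-x_0)+R(x),\qquad x\in D,$$
where $R$ is Fréchet differentiable with values in $Z$, $R(x_0)=0$, $R'(x_0)=0$ and
$$\|R'(x)-R'(y)\|_{L(X,Z)}\le K\|x-y\|,\qquad x,y\in D.$$

The choice $Z=Y$ gives the ordinary Lipschitz condition, as in §1. The space $Y$ with the norm $\|A^{-1}\cdot\|$ gives the affine invariant condition. A compactly embedded $Z$ is typical of semilinear boundary value problems.

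Put
$$a=-A^{-1}b,\qquad x_1=x_0+a,\qquad \eta=\|a\|,\qquad T=-KA^{-1}|_Z\in L(Z,X),\qquad h=\eta\|T\|.$$
Newton's method is $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$.

**Theorem 2.1** (Kantorovich [12]; see also [5], [9]). *Let $h\le\frac12$, $t^*=2\eta/(1+\sqrt{1-2h})$ and $F\in\mathcal F(\bar S(x_0,t^*))$. Then Newton's method converges to a zero $x^*$, and*
$$\frac{2\eta}{1+\sqrt{1+2h}}\le\|x^*-x_0\|\le t^*.$$

**Theorem 2.2** (Yamamoto [21; Theorem 3.1, its proof, and §4]). *Let $\varphi\ge0$ and $(1+\cosh\varphi)K\eta\le1$. Suppose that the segment $[x_0,x_1]$ and the ball $\bar S=\bar S(x_1,e^{-\varphi}\eta)$ lie in the interior of the domain of $F$, and that $F'(x_0)^{-1}F'$ exists and is $K$-Lipschitz on each of them. Then the Newton iterates $x_n$, $n\ge1$, lie in $\bar S$ and converge to a zero $x^*$.*

*For $n\ge1$, put $d_n=\|x_{n+1}-x_n\|$ and $K_n'=K\|F'(x_n)^{-1}F'(x_0)\|$. Let $K_n\le K_n'$ be the least Lipschitz constant of $F'(x_n)^{-1}F'$ on $\bar S$. Then $2K_n'd_n\le1$ and*
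$$\frac{2d_n}{1+\sqrt{1+2K_nd_n}}\le\|x^*-x_n\|\le\frac{2d_n}{1+\sqrt{1-2K_nd_n}}.\tag{2.1}$$

For $p\in X^*$ put $\eta(p)=|p(a)|$ and $k(p)=\|T^*p\|$. The number $h$ is the product of the suprema of these two functions over the unit sphere. We use instead the supremum of their product:
$$H=\sup_{\|p\|=1}\eta(p)k(p)\le h .\tag{2.2}$$
For $Z=Y$, the substitution $p=\lambda\circ A$ shows that $H\le\frac12$ is condition (1.1). Define also
$$r_-=\sup_{\|p\|=1}\frac{2\eta(p)}{1+\sqrt{1+2\eta(p)k(p)}},\qquad r_+=\sup_{\|p\|=1}\frac{2\eta(p)}{1+\sqrt{1-2\eta(p)k(p)}},\tag{2.3}$$
the second only when $H\le\frac12$. Then $0<r_-\le\eta\le r_+\le2\eta$. The second fraction in (2.3) is the least root $r(p)$ of
$$f_p(s)=\tfrac12k(p)s^2-s+\eta(p).$$
If $h\le\frac12$, then $r_+\le t^*$, so $r_+\|T\|\le1$, with strict inequality if $h<\frac12$.

In the proofs we take $x_0=0$. The zeros of $F$ are the fixed points of
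$$G(x)=x-A^{-1}F(x)=a+TN(x),\qquad N=R/K.$$
Here $N(0)=0$, $N'(0)=0$ and $N'$ is $1$-Lipschitz. Every such $N$ gives a member of the class. We have $\|N'(x)\|\le\|x\|$ and $\|N(x)\|\le\frac12\|x\|^2$.

Let $W$ be the closure of the image under $T$ of the unit ball of $Z$. It is convex and symmetric, and $\sup_Wp=k(p)$. Note that
$$x=a+\tfrac12\|x\|^2z,\quad z\in W\qquad\Longrightarrow\qquad\|x\|\ge r_-,\tag{2.4}$$
because the left side gives $\eta(p)\le\|x\|+\frac12k(p)\|x\|^2$ for every unit $p$. In particular, every zero of $F$ has norm at least $r_-$.

We need three classical results.

- *Minimax theorem* [7]. If $\phi(p,t)$ is concave in $p$ on a convex set, and convex and continuous in $t$ on a compact interval, then $\min_t\sup_p\phi=\sup_p\min_t\phi$.
- *Sadovskii's theorem* [20]. Let $\nu(M)$ be the infimum of the numbers $d$ such that $M$ has a finite cover by sets of diameter at most $d$. This quantity does not change on adding a point or taking the convex hull. A continuous map $G$ is *condensing* if $\nu(G(M))<\nu(M)$ whenever $\nu(M)>0$. A condensing self-map of a closed ball has a fixed point.
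- *Brickman's theorem* [4]. A pair of quadratic forms maps the unit sphere of a real inner product space of dimension at least three onto a convex set.

**Lemma 2.1.** *Let $H\le\frac12$. For every $z\in W$, the equation $\|a+\frac12s^2z\|=s$ has a least positive root $s(z)$. The function $s$ is continuous on $W$, and $r_-\le s(z)\le r_+$.*

*Proof.* Put $J=[0,\frac12r_+^2]$ and $\phi(p,t)=p(a+tz)-\sqrt{2t}$ for $\|p\|\le1$ and $t\in J$. For each $p$ some $t\in J$ gives $\phi(p,t)\le0$: take $t=\frac12r(p/\|p\|)^2$, or $t=0$ if $p=0$. By the minimax theorem,
$$\psi_z(t)=\|a+tz\|-\sqrt{2t}$$
is nonpositive somewhere on $J$. Since $\psi_z(0)>0$, it has a least zero $t(z)\in J$. Put $s(z)=\sqrt{2t(z)}$. The lower bound follows from (2.4).

Let $z_j\to z$ in $W$, and suppose $t(z_j)\to t$ along a subsequence. Then $\psi_z(t)=0$, so $t\ge t(z)$. If $t>t(z)$, strict convexity makes $\psi_z$ negative at the midpoint of these two zeros. So is $\psi_{z_j}$ for large $j$, and then $t(z_j)$ lies below that midpoint, a contradiction. Q.E.D.

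**Lemma 2.2.** *Let $F\in\mathcal F(\bar S(0,r))$. If $r\|T\|_e<1$, then $G$ is condensing. If $X$ is a Hilbert space, it suffices that $r\|T\|_e\le1$, and we have*
$$\|N(x)-N(y)\|\le d\sqrt{r^2-d^2/6},\qquad d=\|x-y\|.\tag{2.5}$$

*Proof.* Subtracting compact operators from $T$ shows that $\nu(G(M))\le\|T\|_e\,\nu(N(M))$. Since $N$ is $r$-Lipschitz, the first assertion follows.

In a Hilbert space, $\|(1-\tau)x+\tau y\|^2\le r^2-\tau(1-\tau)d^2$. Integrating $N'$ along the segment and using the Cauchy–Schwarz inequality gives (2.5). The maximum of its right side over $0\le d\le\min(\Delta,2r)$ is continuous in $\Delta$, and is less than $r\Delta$ for $\Delta>0$. Hence $\nu(N(M))<r\,\nu(M)$ whenever $\nu(M)>0$. Q.E.D.

We identify a Hilbert space with its dual, and write $aa^*$ for the operator $x\mapsto\langle a,x\rangle a$.

**Lemma 2.3.** *Let $X$ and $Z$ be Hilbert spaces. Then*
$$2H=\min_{c>0}\|c\,aa^*+c^{-1}TT^*\|.\tag{2.6}$$
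*If $H\le\frac12$, then $r_+$ is the least $r>0$ such that*
$$\|a+\tfrac12r^2z\|\le r\quad\text{for all }z\in W.\tag{2.7}$$
*In that case $G$ maps $\bar S(0,r_+)$ into itself for every $F\in\mathcal F(\bar S(0,r_+))$.*

*Proof.* Brickman's theorem, applied in $X\oplus\mathbb R^2$, shows that
$$\Gamma=\{(\eta(p)^2,k(p)^2):\|p\|\le1\}$$
is convex. Each coordinate is positive somewhere on $\Gamma$, so $H>0$.

The set $\Gamma$ misses the open convex set $\{(u,v):u>0,\ uv>H^2\}$. Separation gives $c_1,c_2\ge0$, not both zero, with $c_1u+c_2v\le2H\sqrt{c_1c_2}$ on $\Gamma$. Both must be positive. With $c=\sqrt{c_1/c_2}$ we get
$$c\,\eta(p)^2+c^{-1}k(p)^2\le2H,\qquad\|p\|=1.$$
Together with the arithmetic-geometric mean inequality, this proves (2.6).

If $H\le\frac12$, the last display gives $\eta(p)+k(p)/c\le\sqrt{2/c}$, that is, $f_p(\sqrt{2/c})\le0$. So the intervals $\{s:f_p(s)\le0\}$ have a common point, and the least point of their intersection is $\sup_pr(p)=r_+$. A number $r$ lies in this intersection exactly when (2.7) holds. Q.E.D.

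The last lemma is a smooth version of the known failure of Brouwer's theorem for Lipschitz maps [3]. The idea of moving a zero along a tube comes from [10].

**Lemma 2.4.** *On a separable infinite-dimensional Hilbert space there is a smooth self-map $\Phi$, with bounded first and second derivatives, such that $\Phi(y)=y$ outside a bounded set and $\inf\|\Phi\|>0$.*

*Proof.* Work in $L^2(\mathbb R)$. Let $g_s(x)=(2/\pi)^{1/4}e^{-(x-s)^2}$ and $\gamma(s)=g_s-g_0$. The curve $\gamma$ and all its derivatives are bounded, and
$$\|\gamma(s)-\gamma(s')\|^2=2-2e^{-(s-s')^2/2},\qquad\|\gamma'(s)\|=1,\qquad\langle\gamma(s),\gamma'(s)\rangle=se^{-s^2/2}.$$

Let $y$ be within a small fixed distance $\delta_0$ of the curve. By the first identity, the parameters of the points of the curve near $y$ lie in a short interval. On that interval the second derivative of $s\mapsto\|y-\gamma(s)\|^2$ is at least $1$. So $y$ has a unique nearest point $\gamma(s)$. By the implicit function theorem, $s$ and $u=y-\gamma(s)\perp\gamma'(s)$ are smooth functions of $y$, with uniformly bounded first and second derivatives.

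Fix a small $\delta<\delta_0/5$ and put $\rho=\|u\|/\delta$. Choose smooth monotone functions on $\mathbb R$ as follows:

- $\chi_1=-1$ on $(-\infty,1]$ and $\chi_1=1$ on $[2,\infty)$;
- $\chi_2=1$ on $(-\infty,2]$ and $\chi_2=0$ on $[3,\infty)$;
- $\chi_3=1$ on $(-\infty,3]$ and $\chi_3=0$ on $[4,\infty)$;
- $\chi_4=0$ on $(-\infty,-2]$ and $\chi_4=1$ on $[-1,\infty)$.

In the tube put
$$v=\chi_1(\rho)\gamma'(s)+\chi_2(\rho)u/\delta,\qquad m=\chi_3(\rho)\chi_4(s/\delta),\qquad\Phi(y)=(1-m)y+mv.$$
Elsewhere put $m=0$ and $\Phi(y)=y$. Only the lower bound for $\|\Phi\|$ needs proof.

In the tube, $y$ and $v$ are bounded and $\|v\|\ge1$. Also $m=1$ near $y=0$. So if $\Phi(y_j)\to0$, the values $m(y_j)$ eventually stay away from $0$ and $1$. At a point where $0<m<1$, choose a unit vector $e$ as follows.

- If $s\ge0$, then $\rho>3$ and $v=\gamma'(s)$. Take $e=\gamma'(s)$.
- If $s<0$ and $\rho<1$, take $e=-\gamma'(s)$.
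- If $s<0$ and $\rho\ge1$, take $e=u/\|u\|$.

In the first two cases $\langle e,y\rangle\ge0$ and $\langle e,v\rangle=1$. In the third, $\langle e,v\rangle\ge0$. There we also have $|s|<2\delta$ and $\gamma(s)=s\gamma'(s)+O(\delta^2)$, so $\langle e,y\rangle\ge\delta/2$. In all cases $\langle e,\Phi(y)\rangle\ge\frac12\delta\min(m,1-m)$, which excludes $\Phi(y_j)\to0$. Q.E.D.

## 3. Results

**Theorem 3.1.** *For data in real Banach spaces, the following assertions hold.*

*(i) If $H>\frac12$, some quadratic polynomial $F\in\mathcal F(X)$ satisfies $\inf_X\|F\|>0$.*

*(ii) Let $H\le\frac12$ and $r_+\|T\|_e<1$, where equality is allowed if $X$ is a Hilbert space. Then every $F\in\mathcal F(\bar S(x_0,r_+))$ has a zero $x^*$ with*
$$r_-\le\|x^*-x_0\|\le r_+.$$

*(iii) Under the assumptions of (ii), the distance from $x_0$ to the zero set of $F$ has supremum $r_+$ and infimum $r_-$ over $F\in\mathcal F(X)$.*

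*In particular, if $T$ is compact, as it is in finite dimensions, every $F\in\mathcal F(X)$ has a zero if and only if $H\le\frac12$.*

*Proof.* For $\|p\|=1$ and $\|w\|_Z\le1$, the choice
$$N(x)=\tfrac12p(x)^2w\tag{3.1}$$
gives a member of $\mathcal F(X)$. With $\alpha=p(a)$, $\beta=p(Tw)$ and $t=p(x)$, it satisfies
$$p(G(x)-x)=\tfrac12\beta t^2-t+\alpha.\tag{3.2}$$
If $H>\frac12$, we can arrange $\alpha,\beta>0$ and $\alpha\beta>\frac12$. Then (3.2) is at least $\alpha-1/(2\beta)>0$. This proves (i).

To prove (ii), let $B=\bar S(0,r_+)$. We do not know that $G$ maps $B$ into itself, so we truncate it at a variable radius. For $x\in B$ put
$$z(x)=\frac{2TN(x)}{\max(\|x\|,r_-)^2}\in W,\qquad\sigma(x)=s(z(x)),\qquad\tilde G(x)=\frac{\sigma(x)}{\max(\sigma(x),\|G(x)\|)}\,G(x).$$
By Lemma 2.1, $\tilde G$ is a continuous self-map of $B$. The set $\tilde G(M)$ lies in the convex hull of $G(M)\cup\{0\}$, so $\tilde G$ is condensing by Lemma 2.2. Let $x$ be a fixed point.

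Suppose $\|G(x)\|>\sigma(x)$. Then $\|x\|=\sigma(x)\ge r_-$, and so
$$G(x)=a+\tfrac12\sigma(x)^2z(x).$$
By the definition of $s$, this vector has norm $\sigma(x)$, a contradiction. Hence $G(x)=\tilde G(x)=x$. The lower bound is (2.4).

For the supremum in (iii), use (3.1) with $\alpha=\eta(p)$ and with $\beta\ge0$ close to $k(p)$. By (3.2), every zero satisfies
$$\|x\|\ge p(x)\ge\frac{2\alpha}{1+\sqrt{1-2\alpha\beta}}.$$
The right side can be made arbitrarily close to $r_+$.

For the infimum, note that $p(a)\le r_-+\frac12r_-^2k(p)$ for every unit $p$. By the Hahn–Banach theorem, $a$ lies in the closure of $\bar S(0,r_-)+\frac12r_-^2W$. Given $\varepsilon>0$, we can therefore choose $\|w_0\|_Z\le1$ so that $\hat x=a+\frac12r_-^2Tw_0$ has norm at most $r_-+\varepsilon$. Since $\|a\|\ge r_-$, shrinking $w_0$ if necessary gives $r_-\le\|\hat x\|\le r_-+\varepsilon$. Take a unit $p$ with $p(\hat x)=\|\hat x\|$, and put $w=r_-^2w_0/\|\hat x\|^2$. With (3.1) we get $G(\hat x)=\hat x$. Q.E.D.

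The first corollary needs no norm on the range. In the Euclidean case it uses only the ball on which Lancaster [13] and Yamamoto [21; Corollary 3.1.1] place their assumptions.

**Corollary 3.1.1.** *Let $X$ be finite-dimensional and $F'(x_0)$ invertible. Put $D=\bar S(x_1,\eta)$ if $X$ is Euclidean, and $D=\bar S(x_0,2\eta)$ otherwise. Let $F'$ be Lipschitz on $D$, and let $K_\lambda$ be the least Lipschitz constant there of $\lambda\circ F'$. If*
$$2K_\lambda|\lambda(F(x_0))|\le\|\lambda\circ F'(x_0)\|^2\quad\text{for all }\lambda\in Y^*,$$
*then $F$ has a zero in $D$.*

*Proof.* We may assume that $F$ is not affine. Let $Z$ be the space with unit ball $\{y:\lambda(y)\le K_\lambda\text{ for all }\lambda\}$, and take $K=1$. Then $F\in\mathcal F(D)$ and $H\le\frac12$. Since $r_+\le2\eta$, Theorem 3.1 settles the case $D=\bar S(x_0,2\eta)$.

In the Euclidean case put $x(z)=a+t(z)z$, where $t(z)=\frac12s(z)^2$. The number $t(z)$ is the least positive root of
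$$\|z\|^2t^2+2(\langle a,z\rangle-1)t+\eta^2=0.$$
Considering the product of the roots gives $t(z)\|z\|\le\eta$, so $x(z)\in D$. By Brouwer's theorem, the continuous self-map $z\mapsto2TN(x(z))/\|x(z)\|^2$ of $W$ has a fixed point $z$. Then $G(x(z))=x(z)$. Q.E.D.

The quantities (2.3) also sharpen the a posteriori bounds for Newton's method.

**Corollary 3.1.2.** *Under the assumptions of Theorem 2.2, let $n\ge1$. For unit $p$, put $d_n(p)=|p(x_{n+1}-x_n)|$, and let $k_n(p)\le K_n'$ be a Lipschitz constant of $p\circ F'(x_n)^{-1}F'$ on $\bar S$. Then*
$$\sup_{\|p\|=1}\frac{2d_n(p)}{1+\sqrt{1+2k_n(p)d_n(p)}}\le\|x^*-x_n\|\le\sup_{\|p\|=1}\frac{2d_n(p)}{1+\sqrt{1-2k_n(p)d_n(p)}}.\tag{3.3}$$
*With the least constants $k_n(p)$, both bounds are at least as sharp as (2.1).*

*Proof.* Let $e=\|x^*-x_n\|$. Taylor's formula gives $|p(x^*-x_{n+1})|\le\frac12k_n(p)e^2$. Thus $d_n(p)\le e+\frac12k_n(p)e^2$, which is the lower bound.

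For a unit $p$ with $p(x^*-x_n)=e$, we get $e\le d_n(p)+\frac12k_n(p)e^2$. Also $k_n(p)e\le2K_n'd_n\le1$. So $e$ does not exceed the least root of the corresponding quadratic, which is the upper bound.

The comparison with (2.1) follows from $k_n(p)\le K_n$ and $\max_pd_n(p)=d_n$. Q.E.D.

**Remark 3.1.** The choice $k_n(p)=K\|p\circ F'(x_n)^{-1}F'(x_0)\|$ requires no new Lipschitz constants. It turns (3.3) into the bounds $r_-$ and $r_+$ for the data at $x_n$, with $Z$ normed by $\|F'(x_0)^{-1}\cdot\|$. The examples (3.1) show that these data allow no better bounds for the distance to the nearest zero. Earlier iterates may carry further information, which is not used here.

We now show that in Hilbert space the condition on the essential norm is necessary, with exactly the constant in Theorem 3.1.

**Theorem 3.2.** *Let $X$ and $Z$ be real Hilbert spaces. The following statements about the data are equivalent.*

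*(a) $H\le\frac12$ and $r_+\|T\|_e\le1$.*

*(b) Every $F\in\mathcal F(\bar S(x_0,r_+))$ has a zero, the number $r_+$ being defined.*

*(c) Every polynomial $F\in\mathcal F(X)$ of degree at most two has a zero.*

*(d) Every $F\in\mathcal F(X)$ satisfies $\inf_X\|F\|=0$.*

*(e) For each $\varepsilon>0$ there is a deterministic method which, for every $F\in\mathcal F(X)$, finds a point $x$ with $\|A^{-1}F(x)\|\le\varepsilon$ from the data and a number of values of $F$ bounded independently of $F$.*

*Proof.* Theorem 3.1 shows that (a) implies (b). Clearly (b) implies (c) and (d), and (e) implies (d). We show that (a) implies (e), and that (c) and (d) both fail when (a) fails.

*Step 1: (a) implies (e).* Write $r=r_+$ and $B=\bar S(0,r)$, and let $\Pi$ be the nearest point projection onto $B$. Choose $q\in(0,1)$ with $(1-q^2)r\le\varepsilon/2$, and put $G_q=q^2G\circ\Pi$. By Lemmas 2.2 and 2.3, $G_q$ has a fixed point $\hat x\in B$, and $\|\hat x-G(\hat x)\|\le\varepsilon/2$.

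Let $P$ be the spectral projection of $TT^*$ for the interval $((qr)^{-2},\infty)$. It has finite rank, because $\|T\|_e<(qr)^{-1}$. Since $\|(I-P)T\|\le(qr)^{-1}$, the map $(I-P)G_q$ is $q$-Lipschitz.

For $u\in PX$, let $y(u)$ be the fixed point of $y\mapsto(I-P)G_q(u+y)$. Then $y(\cdot)$ has Lipschitz constant $q/(1-q)$, and $y(P\hat x)=(I-P)\hat x$. Starting from $0$, $j$ iterations give $y_j(u)$ within $q^jr$ of $y(u)$.

Let $u$ run through a finite $\delta$-net of $PB$. Return the point $\Pi(u+y_j(u))$ with the least residual $\|x-G(x)\|$. One candidate is within $\delta/(1-q)+q^jr$ of $\hat x$, and $I-G$ is $(1+r\|T\|)$-Lipschitz on $B$. So $\delta$ and $j$ can be chosen from the data and $\varepsilon$ alone.

*Step 2: a family of examples.* Suppose that (a) fails. By Theorem 3.1 (i), we may assume $H\le\frac12$ and $r_+\|T\|_e>1$. The function $r(p)$ is continuous, and $k(p)>0$ on a dense set. So there is a unit vector $p$ with
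$$\alpha=\langle p,a\rangle>0,\qquad k(p)>0,\qquad r(p)\|T\|_e>1.$$
Put $w=T^*p/k(p)$. For $\theta\in(0,1)$, let $\beta=\theta k(p)$, and let $0<r_1<r_2$ be the roots of $\frac12\beta t^2-t+\alpha$. Choose $\theta$ close to $1$, and then $m\in(0,r_1)$, so that
$$\theta m\|T\|_e>1.$$

The spectral subspace of $TT^*$ for $[(\theta m)^{-2},\infty)$ is infinite-dimensional, since otherwise $\|T\|_e\le(\theta m)^{-1}$. On this subspace, $L=T^*(TT^*)^{-1}$ satisfies $TLy=y$ and $\|L\|\le\theta m$. Choose in it a closed, separable, infinite-dimensional subspace $V$ orthogonal to $p$, $a$ and $Tw$. Then $LV\perp w$, because $\langle Ly,T^*p\rangle=\langle y,p\rangle=0$.

For $x\in X$ write $t=\langle p,x\rangle$, and let $y$ be the orthogonal projection of $x$ on $V$. For $U\in L(V,V)$ with $\|U\|\le1/m$, define
$$Q(x)=\tfrac12\theta\,(t^2-\|y\|^2)\,w+t\,LUy.$$
The two terms are orthogonal, so
$$\|Q(x)\|^2\le\theta^2\left(\tfrac14(t^2-\|y\|^2)^2+t^2\|y\|^2\right)=\tfrac14\theta^2(t^2+\|y\|^2)^2\le\tfrac14\theta^2\|x\|^4.$$
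For unit vectors $u,v$ we have $Q''(u,v)=\frac12(Q(u+v)-Q(u-v))$. The parallelogram law now gives $\|Q''\|\le\theta$.

Consequently $N=Q+LE$ gives a member of $\mathcal F(X)$ whenever $E:X\to V$ is smooth, $E(0)=0$, $E'(0)=0$ and $\sup\|E''\|\le(1-\theta)/(\theta m)$. The components of $G(x)-x$ along $p$ and in $V$ are, up to nonzero constant factors,
$$(t-r_1)(t-r_2)-\|y\|^2\qquad\text{and}\qquad y-tUy-E(x).\tag{3.4}$$

*Step 3: (c) fails.* As in Kakutani's example [11], we use a shift. Identify $V$ with the space of power series $y(\zeta)$ with real square-summable coefficients. Let $U$ be multiplication by $\zeta/m$, and let $E(x)=\varepsilon t^2(1-\zeta^2)$ with $\varepsilon>0$ small. Then $F$ is quadratic. At a zero of $F$, (3.4) gives
$$(1-t\zeta/m)\,y(\zeta)=\varepsilon t^2(1-\zeta^2),\qquad|\zeta|<1.$$
If $|t|>m$, evaluation at $\zeta=m/t$ is a contradiction.

Suppose $|t|\le m$. For $0\le\tau\le1$ and $|\zeta|<1$ we have
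$$|1-\zeta|\le|1-\tau\zeta|+1-\tau\le2|1-\tau\zeta|.$$
Applying this to $\zeta$ or $-\zeta$ gives $|1-\zeta^2|\le4|1-t\zeta/m|$. Hence $\|y\|\le\sup_{|\zeta|<1}|y(\zeta)|\le4\varepsilon m^2$. But the first expression in (3.4) vanishes, so $\|y\|\ge r_1-m$. For small $\varepsilon$ this is impossible, and $F$ has no zero.

*Step 4: (d) fails.* Split $V$ into orthogonal infinite-dimensional subspaces $V_1$ and $V_2$, and write $y=y_1+y_2$. Put $Uy=y_1/r_1+y_2/r_2$. On each $V_i$ take $\Phi$ from Lemma 2.4, and put
$$\Psi(u)=\|u\|^2u-\|\Phi(u)\|^2\Phi(u).$$
This map has bounded support, and it is bounded together with its first two derivatives.

Let $\xi_i$ be smooth with compact support in $(0,\infty)$, equal to $1$ near $r_i$ and to $0$ near the other root. Define
$$E(x)=\delta^3\sum_{i=1}^2c_i\,\xi_i(t)\,\Psi(y_i/\delta),\qquad c_1=\frac1{r_1(r_2-r_1)},\qquad c_2=\frac1{r_2(r_1-r_2)}.$$
Then $E$ vanishes near $0$, and $E=O(\delta^3)$ and $E''=O(\delta)$ uniformly on $X$. So for small $\delta>0$ we obtain $F_\delta\in\mathcal F(X)$.

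Suppose that (d) holds. Then for each small $\delta$ there is a point at which both expressions in (3.4) have norm at most $\delta^4$. Let $\delta\to0$. If $t$ stayed away from $r_1$ and $r_2$, the second expression would force $y\to0$. The first would then force $(t-r_1)(t-r_2)\to0$, which is impossible. So along a sequence $t$ tends to a root, and the first expression gives $y\to0$. The two roots are treated alike, so suppose $t\to r_1$.

Eventually $\xi_1(t)=1$ and $\xi_2(t)=0$. The $V_2$-component of (3.4) gives $y_2=O(\delta^4)$. The first expression then gives
$$1-t/r_1=(c_1+o(1))\|y_1\|^2+O(\delta^4).$$
Insert this in the $V_1$-component, put $u=y_1/\delta$, and divide by $\delta^3$. We obtain
$$|c_1|\,\|\Phi(u)\|^3\le o(1)\|u\|^3+O(\delta).$$
By Lemma 2.4, $\|\Phi(u)\|\ge c\max(1,\|u\|)$ for a constant $c>0$. This is a contradiction. Q.E.D.

When the essential norm in (a) can be replaced by the norm, the zero is found by familiar iterations.

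**Corollary 3.2.1.** *Let $X$ and $Z$ be Hilbert spaces, $H\le\frac12$ and $q=r_+\|T\|\le1$. Let $B=\bar S(x_0,r_+)$ and $F\in\mathcal F(B)$.*

*(i) $F$ has exactly one zero $x^*$ in $B$. The simplified Newton method $y_{n+1}=y_n-A^{-1}F(y_n)$, $y_0=x_0$, converges to it.*

*(ii) Let $q<1$. At each step, choose between the simplified Newton point and the projection of the Newton point onto $B$, taking the one with smaller $\|A^{-1}F\|$. This iteration converges quadratically to $x^*$.*

*Proof.* By Lemma 2.3, $G(B)\subset B$, and by Theorem 3.2 there is a zero $x^*\in B$. For $d=\|y-x^*\|$, inequality (2.5) gives
$$\|G(y)-x^*\|\le d\sqrt{1-d^2/(6r_+^2)}.$$
This proves (i).

If $q<1$, then $\|G'\|\le q$ on $B$, so $F'$ is invertible there. The residual $\|y-G(y)\|$ lies between $(1-q)d$ and $(1+q)d$. The simplified step multiplies it by at most $q$, which gives convergence. The Newton point is within $\|T\|d^2/(2(1-q))$ of $x^*$, and so is its projection. This gives the quadratic rate. Q.E.D.

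If $\|T\|_e=\|T\|$, Theorem 3.2 shows that the assumptions $H\le\frac12$ and $q\le1$ are necessary even to guarantee existence.

In finite dimensions the reduction to scalar equations needs neither an invertible derivative nor a Lipschitz condition. It also applies to inequalities.

**Theorem 3.3.** *Let $X$ and $Y$ be real finite-dimensional normed spaces. Let $A\in L(X,Y)$ and $b\in Y$ be arbitrary, let $C\subset Y$ be nonempty, closed and convex, and let $\rho>0$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and subadditive, and vanish exactly at $0$. Put*
$$g(s)=\int_0^s\omega(\tau)\,d\tau,\qquad v(\lambda)=\lambda(b)-\sup_C\lambda .$$
*The following statements are equivalent.*

*(a) For every unit $\lambda\in Y^*$ there is $s\in[0,\rho]$ with $g(s)-\|A^*\lambda\|s+v(\lambda)\le0$.*

*(b) The inclusion $F(x)\in C$ has a solution in $\bar S(x_0,\rho)$ for every differentiable $F$ on that ball with $F(x_0)=b$, $F'(x_0)=A$ and $\|F'(x)-F'(y)\|\le\omega(\|x-y\|)$.*

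*Proof.* Suppose that (a) fails for $\lambda$. Then $v(\lambda)>0$. If $A^*\lambda=0$, the affine map $b+Ax$ misses $C$. Otherwise put $p=-A^*\lambda/\|A^*\lambda\|$, and choose a unit $w\in Y$ with $\lambda(w)=1$. The map
$$F(x)=b+Ax+g(\max(p(x),0))\,w$$
satisfies the assumptions in (b). On the whole ball $\lambda(F(x))>\sup_C\lambda$, so (b) fails.

Now assume (a), and assume $b\notin C$, since otherwise $x_0$ is a solution. For $\|w\|\le1$, call $(x,t)$ *admissible for $w$* if
$$g(\|x\|)\le t\le g(\rho),\qquad b+Ax+tw\in C.$$
Consider
$$\phi(\lambda,t)=v(\lambda)+t\lambda(w)-g^{-1}(t)\|A^*\lambda\|$$
for $t\in[0,g(\rho)]$ and for those $\lambda$ in the dual unit ball with $v(\lambda)$ finite. It is concave in $\lambda$ and convex in $t$. By (a) and homogeneity, $\min_t\phi\le0$ for each $\lambda$. The minimax theorem gives one $t$ with $\phi(\lambda,t)\le0$ for all $\lambda$. The compact convex set $b+tw+A\bar S(0,g^{-1}(t))$ then cannot be strictly separated from $C$, so it meets $C$. Thus admissible pairs exist.

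Let $t(w)>0$ be the least admissible $t$. We claim that $1/t(w)$ is concave. Let $(x',t')$ be admissible for $w'$ and $(x'',t'')$ for $w''$, and let $0\le\theta\le1$. Form their convex combination with weights proportional to $(1-\theta)/t'$ and $\theta/t''$. It is admissible for $(1-\theta)w'+\theta w''$, and the reciprocal of its second entry is $(1-\theta)/t'+\theta/t''$. This proves the claim. Hence $t(w)$ is continuous for $\|w\|<1$.

Let $M(w)$ be the nonempty compact convex set of $x$ such that $(x,t(w))$ is admissible for $w$. Put $R(x)=F(x)-b-Ax$, so that $\|R(x)\|\le g(\|x\|)$. For $0<\tau<1$, the correspondence
$$(x,w)\longmapsto M(w)\times\left\{\frac{\tau R(x)}{\max(g(\|x\|),t(w))}\right\}$$
maps $\{\|x\|\le\rho,\ \|w\|\le\tau\}$ into itself and has a closed graph. By Kakutani's fixed point theorem it has a fixed point. There $t(w)w=\tau R(x)$, so $b+Ax+\tau R(x)\in C$. Let $\tau\to1$ and pass to a convergent subsequence. Q.E.D.

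## 4. Observation

Although $H$ is a supremum over all functionals, it is easy to evaluate in the usual norms. If $X$ and $Z=Y$ are Hilbert spaces, multiply the operator in (2.6) by $A$ on the left and $A^*$ on the right. This shows that $H\le\frac12$ is equivalent to
$$AA^*\succeq\mu I+\frac{K^2}{\mu}\,bb^*\quad\text{for some }\mu>0.\tag{4.1}$$
For a matrix $A$, let $\sigma_i$ be the singular values and $b_i$ the components of $b$ along the left singular vectors. Then (4.1) becomes
$$K^2\sum_i\frac{b_i^2}{\sigma_i^2-\mu}\le\mu\quad\text{for some }\mu\in(0,\sigma_{\min}^2],$$
where terms with $b_i=0$ are omitted. This is a convex problem in one variable. Formula (2.6) also gives $h\le2H$ in Hilbert spaces.

If $X=\mathbb R^d$ has the maximum norm, only functionals with at most two nonzero entries need be examined. Indeed, for fixed $z\in W$, the points $(p(a),p(z))$ with $\|p\|_1\le1$ form a polygon whose vertices come from signed coordinate vectors. The modulus of the product of the two coordinates is greatest on an edge.

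The following example separates the classical condition, the finite-dimensional criterion and the Hilbert space criterion. Let $X=Y=Z=\mathbb R\oplus V$, where $V\neq\{0\}$ is a Hilbert space, and take
$$A=\operatorname{diag}(\varepsilon^{-1},I),\qquad a=(\eta,0),\qquad K=1,\qquad0<\varepsilon\le\tfrac12.$$
Then $h=\eta$. Put $\tilde\eta=\eta/\sqrt{1-\varepsilon^2}$. For unit $p$, the pair $(\eta(p),k(p))$ runs through the points $(\tilde\eta u,\sqrt{1-u^2})$ with $0\le u\le\sqrt{1-\varepsilon^2}$. Hence $H=\tilde\eta/2$.

If $V$ is infinite-dimensional, then $\|T\|_e=1$, and Theorem 3.2 (a) says that every $f_p$ has a root in $[0,1]$. Since $k(p)\le1$, this means $\tilde\eta u+\frac12\sqrt{1-u^2}\le1$ for all these $u$, that is, $\tilde\eta\le\sqrt3/2$. We obtain:

| Test | Condition |
|---|---|
| Theorem 2.1 | $h\le\frac12$ |
| Exact, $\dim V=\infty$ | $h\le\frac{\sqrt3}{2}\sqrt{1-\varepsilon^2}$ |
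| Exact, $1\le\dim V<\infty$ | $h\le\sqrt{1-\varepsilon^2}$ |

Thus the threshold is the same in every finite dimension of $V$, and strictly smaller in infinite dimensions.

The error enclosure can improve by an arbitrarily large factor. If $2\eta\le\varepsilon$, then (2.3) and (2.7) give $r_\pm=2\eta/(1+\sqrt{1\mp2\varepsilon\eta})$. As $\eta\to0$, the width $r_+-r_-$ is asymptotic to $\varepsilon\eta^2$, against $\eta^2$ in Theorem 2.1.

Two questions are not settled here. One is the exact existence criterion for noncompact $T$ outside Hilbert space. The other is to describe the data for which the unmodified Newton method converges for every $F\in\mathcal F(X)$.
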